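# Adam Has a Loss Floor on Softmax Networks, with a Phase Transition at $\beta_2=(1-\pi)^{2B}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. (2026) proved that Adam approaches a neighborhood of critical points when $\beta_2$ is close enough to 1, and that it diverges on a synthetic problem when $\beta_2$ is small. We study what a fixed $\beta_2$ does to the cross-entropy loss of a neural network. The relevant quantity is $N=B/(1-\beta_2)$, where $B$ is the batch size. First, we prove a loss floor that does not depend on the architecture below the output layer. For Zipf labels with exponent $\alpha>1$, under a non-degeneracy condition and for small $\epsilon$, every convergent run has excess loss $\Omega(N^{-(1-1/\alpha)})$, whatever the model size and training time. Second, we locate the critical boundary for networks with an output bias. As $\beta_2\to1$, a hard-to-predict token of frequency $\pi$ keeps a constant fraction of its probability when $\beta_2$ is above $(1-\pi)^{2B}$, and only a vanishing fraction when it is below. The boundary does not depend on $\beta_1\le\beta_2$, and it yields the empirical tuning rule $\beta_2\mapsto\beta_2^{B'/B}$. Third, for the context-free softmax model we prove global almost sure convergence to the set of equilibria, compute the exponent of the collapse, and show that the floor is attained.

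## 1 Introduction

Adam (Kingma and Ba, 2015) is the standard optimizer for language models, although it can fail on simple convex problems (Reddi et al., 2018). Zhang et al. (2022, 2026) reconciled these facts by fixing the problem before the hyperparameters. On a sum of $n$ mini-batch losses, Adam reaches a neighborhood of critical points once $1-\beta_2\lesssim n^{-5}$, and it can diverge when $\beta_2$ is small. They infer a critical boundary that depends on the batch size, and leave its location and shape open.

This theory does not yet describe the training runs that motivate it. Language models use values such as $\beta_2=0.95$ with very large $n$, and their losses do not resemble the concave components of the counter-example. Experiments also point to a law in which $n$ plays no role: when the batch size changes from $B$ to $B'$, one should replace $\beta_2$ by $\beta_2^{B'/B}$ (Marek et al., 2025). We therefore ask:

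> *What does a fixed $\beta_2$ cost on the cross-entropy loss of a neural network, and where is the critical boundary?*

Both answers are governed by the number of examples in Adam's second-moment memory, $N=B/(1-\beta_2)$. Our contributions are as follows.

- **A loss floor for any architecture (Theorem 3.1).** On Zipf data, either training is unstable or the excess cross-entropy is at least $cN^{-(1-1/\alpha)}$. This is the order of the probability mass that a sample of only $N$ examples fails to contain.
- **The critical boundary (Theorem 3.2).** A token of frequency $\pi$ undergoes a single phase transition, at $\beta_2=(1-\pi)^{2B}$.
- **Convergence and tightness (Theorem 3.3).** For the context-free model we need no assumption on the trajectory, and we obtain matching upper and lower bounds.
- **Proof difficulties.** Adam's output weights can drift forever without changing the predictions, so the usual equation "mean update $=0$" is unavailable. The rest of the network can also adapt to offset the optimizer's bias. We show that accurate predictions force rare and frequent tokens to drift at different speeds, which no stable run can sustain.

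## 2 Preliminaries

### 2.1 Adam on a softmax network

An example consists of a context $x$ from a finite set $\mathcal X$ and a token $y\in\{1,\dots,V\}$. Its law is fixed; it may be the empirical law of a dataset. Write $\pi_j=\Pr(y=j)>0$ and $\pi_j(x)=\Pr(y=j\mid x)$. The network predicts
$$p_j(x)\propto\exp\big(b_j\,\phi_w(x)+h_{w,j}(x)\big),\qquad |\phi_w(x)|\le1 .$$
Here $b\in\mathbb R^V$ is one column of an untied output layer, $\phi_w$ is the feature it multiplies, and $w$ collects all other parameters. An output bias is the case $\phi\equiv1$. The functions $\phi_w$ and $h_w$ are otherwise arbitrary.

The excess cross-entropy is $\mathcal E(p)=\sum_j\mathcal E_j$, where
$$\mathcal E_j=\mathbb E\Big[\pi_j(x)\log\frac{\pi_j(x)}{p_j(x)}-\pi_j(x)+p_j(x)\Big]\ge0 .$$

Step $k$ draws $B$ independent examples. Let $g_k$ be the gradient of their mean loss with respect to $b$. Adam performs the coordinatewise updates
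$$m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\quad v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\quad b_{k+1}=b_k-\eta_k\frac{m_k}{\sqrt{v_k}+\epsilon}.$$
We take $\eta_k=\eta_0/\sqrt k$, $m_0=0$, $v_0\ge0$, $\epsilon\ge0$ and $0/0=0$. The parameters $w$ may follow any rule that does not use future batches.

**Assumption 2.1.** We have $\frac12\le\beta_2<1$, $0\le\beta_1<\sqrt{\beta_2}$, and $\frac{1-\beta_1}{1-\beta_1/\sqrt{\beta_2}}\le A$ for a fixed constant $A$.

This assumption is in force throughout. Every choice $\beta_1\le\beta_2$ satisfies it with $A=2$.

**Definition 2.2.** Let $\theta_k=(p_k,\phi_k)$ be the predictions and the feature at step $k$, viewed as functions on $\mathcal X$. A run is *stable* if $\theta_{k+1}-\theta_k\to0$ and $b_{k,i}-b_{k,j}=o(\sqrt k)$ for all $i,j$. It is *convergent* if, in addition, $\theta_k$ has a limit.

Adam moves each coordinate by $O(\eta_k)$ per step. So if Adam trains a network that is continuous in its parameters, every run with bounded parameters is stable. Boundedness is needed only up to a common shift of the output rows, which the softmax ignores.

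We use the notation
$$\tau=\frac1{1-\beta_2},\quad N=B\tau,\quad \bar\epsilon=B\sqrt\tau\,\epsilon,\quad \lambda_j=N\pi_j,\quad q_j=\mathbb E\,p_j(x),\quad \mu_j=Nq_j .$$
Thus $\lambda_j$ and $\mu_j$ are the true and predicted numbers of occurrences in one memory window. The labels are *Zipf* if $\pi_j\propto j^{-\alpha}$ with $\alpha>1$ and $V\ge2$.

Positive constants $c,C$ may change from line to line. They depend only on $A$, on $\alpha$, and on the margins $\rho,\sigma$ introduced below.

### 2.2 The counter-example inside a softmax layer

Take $\phi\equiv1$ and $B\pi_j\ll1$. Most batches give $b_j$ a small positive gradient, and the few that contain token $j$ give it a large negative one. This is the pattern constructed by Reddi et al. (2018).

The following heuristic explains our threshold. The token is absent for $r$ consecutive steps with probability $(1-\pi_j)^{Br}$. During those steps $1/\sqrt v$ can grow by a factor $\beta_2^{-r/2}$. The product is summable exactly when $\beta_2>(1-\pi_j)^{2B}$. This is the condition $\gamma_j>1$, where
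$$\gamma_j=\frac{2B\log(1-\pi_j)}{\log\beta_2}.$$
We always have $\gamma_j\ge\lambda_j$. For bounded $\lambda_j$ and large $\tau$, we have $\gamma_j=2\lambda_j(1+O(1/\tau))$.

### 2.3 Related works

**Rare tokens.** The closest work is Kar (2026). It identifies the decay of the second moment between occurrences as a cause of under-prediction. It predicts an under-prediction factor that depends on $\beta_2$ and $B$ only through $1/\lambda_j$, with a value of about $0.03$ at $\lambda_j=0.1$. The mechanism and this parameter are due to that paper. We show that under independent sampling the limiting factor is zero for every $\lambda_j<1/2$ and positive for $\lambda_j>1/2$. To our knowledge, this threshold and the architecture-independent floor are new.

Stollenwerk and Stollenwerk (2025) traced the common shift of output embeddings to Adam's second moment. Han et al. (2026) study tokens that are absent from the data and the role of $\epsilon$. Kunstner et al. (2024) explain why heavy-tailed labels make Adam faster than gradient descent. Our results concern where it ends.

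**Convergence and bias.** Shi et al. (2021) and Zhang et al. (2022, 2026) give sufficient conditions on $\beta_2$ together with counter-examples. Wang and Klabjan (2022) construct counter-examples for every batch size. Our mean update is the Adam vector field of Dereich and Jentzen (2024). For a fixed strongly convex problem, bounded iterates and large batches, Dereich et al. (2025) bound the limiting parameter error by $O(1/N)$. That corresponds to excess loss $O(N^{-2})$. Our floor is much larger, because a long-tailed vocabulary has many directions of curvature about $1/N$.

**Tools.** We use Lindeberg's replacement method, Fourier anti-concentration in the manner of Esseen (1968), the potential of replicator dynamics (Hofbauer and Sigmund, 1998), and the Sard argument from stochastic approximation (Benaïm, 1999).

## 3 Main Results

### 3.1 The loss floor

A lower bound needs some label noise, since a model that predicts deterministic labels perfectly has zero gradients. Fix $\rho\in(0,1]$ and put $\lambda_0=\rho^2/(256A)$. The theorem below supplies two more constants, $\Lambda_0$ and $\omega_0$.

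A token $i$ is *frequent* if $\lambda_i\ge\Lambda_0$ and
$$\mathbb E\big[\phi(x)^2(1-\pi_i(x))\mid y=i\big]\ge\rho. \tag{3.1}$$
A token $j$ is *rare* if $\lambda_0/2\le\lambda_j\le\lambda_0$ and one of the following holds:

- **(R1)** $\phi\ge\rho$ everywhere, and $\Pr(\pi_j(x)\le\lambda_0\mid y=j)\ge\rho$;
- **(R2)** $|\mathbb E[\phi(x)\mid y=j]|\ge\rho$, and $\mathbb E[\pi_j(x)\mid y=j]\le\omega_0$.

For an output bias, (3.1) and (R1) concern only the data. They ask that a fixed fraction of a token's occurrences be hard to predict. Condition (R2) covers output layers with signed features and no bias.

**Theorem 3.1 (Loss floor).** There are $\Lambda_0,\omega_0,c>0$, depending only on $A$ and $\rho$, such that the following holds almost surely when $\bar\epsilon\le c$. Suppose that $K$ tokens are frequent for all large $k$, and $K$ tokens are rare for all large $k$. Suppose also that the run is convergent, or that it is stable and the rare tokens satisfy (R1). Then
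$$\liminf_{T\to\infty}\frac{\sum_{k\le T}\eta_k\,\mathcal E(p_k)}{\sum_{k\le T}\eta_k}\ \ge\ c\,\frac KN .$$

For Zipf labels with $N\ge C$ and $V\ge CN^{1/\alpha}$, each of the two frequency ranges contains order $N^{1/\alpha}$ tokens. If a fixed fraction of them qualifies, the floor is
$$c\Big(\frac{1-\beta_2}{B}\Big)^{1-1/\alpha}. \tag{3.2}$$

**Remark 1: interpretation.** The bound does not involve the size of the network or of the dataset. It has the order of the missing mass of a sample of size $N$, which is the learning curve of Hutter (2021). In this sense a fixed $\beta_2$ caps the benefit of further data.

**Remark 2: an unconditional form.** Suppose Adam trains a continuous network with an output bias, and the sublevel sets of the loss are bounded up to the common shift. An example is multinomial logistic regression with linearly independent features and all $\pi_j(x)>0$. Then an unstable run has unbounded loss. So if the data have $K$ frequent tokens and $K$ rare tokens of type (R1), we get $\limsup_k\mathcal E(p_k)\ge cK/N$ almost surely, with no condition on the run.

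### 3.2 The critical boundary

**Theorem 3.2 (Phase transition).** Let $\phi\equiv1$, let the labels be Zipf, and let every token satisfy (3.1). For each $\sigma\in(0,\frac12)$ there are $\Lambda,\delta_0,C>0$ such that the following holds almost surely. Suppose the run is convergent with limit $p$, and put
$$\omega=\max_{j:\ \lambda_j\le\Lambda}\frac{\operatorname{Var}p_j(x)}{q_j},\qquad \delta=\sqrt\omega+\sqrt{1-\beta_2}+\bar\epsilon ,$$
where an empty maximum is zero. If $\delta\le\delta_0$, then:

(a) every token with $\gamma_j\ge1+\sigma$ satisfies
$$\frac1C\le\frac{q_j}{\pi_j}\le C\qquad\text{and}\qquad\Big|\frac{q_j}{\pi_j}-1\Big|\le\frac C{\sqrt{\lambda_j}};$$

(b) every token with $\sigma\le\gamma_j\le1$ satisfies
$$\frac{q_j}{\pi_j}\le C\min\Big\{\delta^{1-\gamma_j},\ \frac1{\log(1/\delta)}\Big\}.$$

The quantity $\omega$ is at most the largest probability that the model assigns to a token with $\lambda_j\le\Lambda$. These tokens have frequency $O(1/N)$, so small $\omega$ still allows predictions to vary with the context by a factor of order $N$.

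**Remark 3: shape of the boundary.** The transition becomes sharp as $\delta\to0$. For each token, the boundary in the region $\beta_1\le\beta_2$ is the single horizontal line $\beta_2=(1-\pi_j)^{2B}$. For a token that occurs $r$ times among $nB$ examples, it lies at $1-\beta_2\approx2r/n$.

**Remark 4: $\beta_2$ and batch size.** The critical frequency is $1-\beta_2^{1/(2B)}$. The only rescaling that preserves it is $\beta_2\mapsto\beta_2^{B'/B}$, the rule that Marek et al. (2025) found experimentally.

### 3.3 Convergence and tightness

**Theorem 3.3 (The context-free model).** Let $\mathcal X$ be a single point, let $p=\operatorname{softmax}(b)$, and let the labels be Zipf. For each $\sigma\in(0,\frac12)$ there is $\delta_0>0$ such that the following holds whenever $\delta=\sqrt{1-\beta_2}+\bar\epsilon\le\delta_0$.

For every $B$, $V$, $\eta_0>0$ and initial point, the differences $b_{k,i}-b_{k,j}$ are almost surely bounded. Almost surely, every limit point $p$ of $(p_k)$ satisfies (a) and (b) of Theorem 3.2, and also the following.

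(c) If $\sigma\le\gamma_j\le1-\sigma$, then
$$p_j/\pi_j\asymp(1-\beta_2)^{(1-\gamma_j)/(2\gamma_j)}+\bar\epsilon^{\,1-\gamma_j}.$$

(d) If $\gamma_V\ge1+\sigma$, then $\mathcal E(p)\le CV/N$. If $\gamma_V\le1-\sigma$ and $\epsilon=0$, then $\mathcal E(p)\ge c\,(V/N)\log\tau$.

(e) If $\lambda_V\le\frac18$, then every logit $b_{k,j}$ tends to $-\infty$, and
$$c\log(1/\delta)\le N^{1-1/\alpha}\,\mathcal E(p)\le C\log(1/\bar\epsilon).$$

**Remark 5: tightness and the role of $\epsilon$.** Part (e), with $\bar\epsilon$ a small constant, shows that the order of (3.2) cannot be improved. Part (d) shows that some $\epsilon$ is necessary for this. With $\epsilon=0$ and a large enough vocabulary, Adam ends with a higher loss than the uniform distribution.

## 4 Key Lemmas

Fix a token $j$ and a pair $\theta=(p,\phi)$. We allow $p$ to have zero entries, and we drop the index $j$ when it is clear. For one batch, define
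$$X=\sum_{\ell=1}^B\phi(x_\ell)p_j(x_\ell),\qquad Y=\sum_{\ell=1}^B\mathbb 1\{y_\ell=j\},\qquad G=X-\sum_{\ell=1}^B\phi(x_\ell)\mathbb 1\{y_\ell=j\}.$$
So $G/B$ is the stochastic gradient of $b_j$. Let $G_0,G_1,\dots$ be independent copies of $G$, and put
$$S=\sum_{s\ge0}\beta_2^sG_s^2,\qquad S_r=\sum_{s\ne r}\beta_2^sG_s^2,\qquad a_r=(1-\beta_1)\beta_1^r .$$

**Step I: Adam as a clipped gradient method.** Define the clipping function $\psi$ and the *drift* $F_j$ by
$$\psi(g)=\sum_{r\ge0}a_r\,\mathbb E\,\frac{g}{\sqrt{\beta_2^rg^2+S_r}+\bar\epsilon},\qquad F_j(\theta)=\tau\,\mathbb E\,\psi(G).$$
The function $\psi$ is odd and nondecreasing, $|\psi|\le A$, and $\psi(g)/g$ is nonincreasing for $g>0$. Put $W=\sum_ra_r\mathbb E(\sqrt{S_r}+\bar\epsilon)^{-1}$. Using Jensen's inequality for the lower bound,
$$\frac g{g+\mathbb E\sqrt S+\bar\epsilon}\le\psi(g)\le Wg\qquad(g>0). \tag{4.1}$$

For every $e\ge0$, the function $t/(\sqrt{1+t^2}+e)$ is analytic and bounded by 1 on the strip $|\operatorname{Im}t|\le\frac12$. Cauchy's estimate and rescaling give the second of the following bounds. Both hold whenever the supremum is finite:
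$$0\le\psi'\le\psi'(0)=W,\qquad |\psi'''|\le C\sup_r\mathbb E\,S_r^{-3/2}. \tag{4.2}$$

Call a bounded sequence $(n_k)$ *negligible* if $\sum_{s=k}^{k'}\eta_sn_s\to0$ as $k\to\infty$, uniformly over $k'$ with $\sum_{s=k}^{k'}\eta_s\le1$. The $\eta$-weighted averages of a negligible sequence tend to zero.

**Lemma 4.1 (Averaging).** Fix $a>0$ and let $\Theta=\{\theta:\mathbb EG^2\ge a\}$. Then $F_j$ is continuous on $\Theta$. Almost surely, if $\theta_{k+1}-\theta_k\to0$ and $\theta_k\in\Theta$ for large $k$, then
$$b_{k+1,j}-b_{k,j}=-\eta_k\big(F_j(\theta_k)/\sqrt\tau+n_k\big)$$
with $(n_k)$ negligible.

The condition on $\Theta$ will always follow from conditioning on the contexts, which gives
$$\operatorname{Var}G\ge B\pi_j\,\mathbb E\big[\phi(x)^2(1-\pi_j(x))\mid y=j\big]. \tag{4.3}$$

**Step II: frequent tokens drift only when they are predicted badly.**

**Lemma 4.2.** Suppose $\mathbb Ee^{-tG^2}\le(1+\nu\min\{t,1\})^{-1/2}$ for all $t>0$, where $\nu\tau\ge8^4$. Then $\mathbb ES_r^{-3/2}\le C(\nu\tau)^{-3/2}$ for all $r$.

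**Lemma 4.3.** Let $M=\tau\mathbb EG$ and $\Sigma^2=\tau\operatorname{Var}G$. If $\Sigma\ge C$ and $\bar\epsilon\le1$, then
$$F_j=\vartheta M+O(1/\Sigma),\qquad\text{where}\quad\frac c{\Sigma+|M|/\sqrt\tau}\le\vartheta\le\frac C\Sigma .$$

**Step III: rare tokens drift when they are predicted well.** Let $D_j=N\,\mathbb E|p_j(x)-\pi_j(x)|$.

**Lemma 4.4.** There are $\omega_0\in(0,\rho^2/2]$ and $\delta_1>0$ with the following property. If $j$ is rare, $D_j\le\delta_1$ and $\bar\epsilon\le\delta_1$, then $|F_j|\ge\rho^2/128$, and $F_j$ has the sign of $\mathbb E[\phi\mid y=j]$.

**Step IV: the critical exponent.** Let $U$ be uniform on $(0,1)$, and define
$$J_\gamma(t)=\mathbb E\frac1{U^{1/\gamma}+t}=\int_0^1\frac{\gamma u^{\gamma-1}}{u+t}\,du .$$
This function decreases in $\gamma$ and in $t$. It satisfies $1/(1+t)\le J_\gamma(t)\le1/t$, and $J_\gamma(Ct)\ge J_\gamma(t)/C$ for $C\ge1$. For $0<t\le1$, direct integration and splitting at $u=t$ give
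$$\begin{aligned}
J_\gamma(0)&=\gamma/(\gamma-1)&&(\gamma>1),\\
J_\gamma(t)&\ge\max\{\tfrac12t^{\gamma-1},\ \log(1/t)\}&&(\gamma\le1),\\
J_\gamma(t)&\le t^{\gamma-1}/(1-\gamma)&&(\gamma<1).
\end{aligned}\tag{4.4}$$

For $\phi\equiv1$ we have $G=X-Y$. Write $F_j=F^+-F^-$ with $F^\pm=\tau\mathbb E\psi(G^\pm)$, and put
$$\zeta^2=\tau\mathbb EX^2=N\operatorname{Var}p_j(x)+\frac{\mu^2}\tau,\qquad P=\Pr(G\le-\tfrac12),\qquad\gamma'=\frac{2\log(1-P)}{\log\beta_2}.$$

**Lemma 4.5.** Let $\phi\equiv1$. Every token satisfies
$$F_j\ge2\psi(\tfrac12)\big(\tau\mathbb E\min\{X,\tfrac12\}-\lambda\big). \tag{4.5}$$
Suppose also that $\lambda\le\Lambda\le\tau/4$ and $\bar\epsilon\le1$. Then
$$\frac{\tau P}{3+2\zeta+3\sqrt\lambda}\le F^-\le A\lambda,\qquad P\ge\Pr(Y\ge1)-4\zeta^2/\tau . \tag{4.6}$$
If moreover $\mu>0$, then, with constants depending on $\Lambda$,
$$c\,(\mu-C\zeta)\,J_\gamma(\zeta+\bar\epsilon)\le F^+\le C\mu\,J_{\gamma'}(\bar\epsilon), \tag{4.7}$$
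where the upper bound assumes $P>0$. If $X$ is a constant in $(0,\frac12]$, then $\tau P\ge\lambda/2$, and the upper bound improves to $C\mu J_\gamma(\zeta+\bar\epsilon)$.

## 5 Proofs of the Key Lemmas

### 5.1 Proof of Lemma 4.1

In this proof only, implied constants may depend on the whole problem, but not on $k$ or $L$. Let
$$\Phi(z_0,z_1,\dots)=\frac{\sum_ra_rz_r}{(\sum_r\beta_2^rz_r^2)^{1/2}+\bar\epsilon}.$$
Then $|\Phi|\le A$ and $\mathbb E\Phi(G_0,G_1,\dots)=F_j/\tau$. Adam's step is $\eta_k\sqrt\tau\,\Phi(Bg_{k,j},Bg_{k-1,j},\dots)$, apart from a term $O(\beta_2^k)$ under the root that comes from $v_0$.

Fix an even integer $L$. Let $\Phi_{k,L}(\theta)$ be the value of $\Phi$ computed from the last $L$ batches only, with the model frozen at $\theta$. Let $H_k$ be the event that every batch of positive probability appears among the last $L/2$. There are finitely many possible batches, so $e_L=\Pr(H_k^c)\to0$ as $L\to\infty$.

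On $H_k$, and for $\theta\in\Theta$, the truncated root is at least $\sqrt a\,\beta_2^{L/4}$. The omitted terms change the numerator and the root by $O(\beta_2^{L/2})$. Hence truncation changes $\Phi$ by $O(\beta_2^{L/4})$. The continuous functions $\mathbb E[\Phi_{k,L}(\theta)\mathbb 1_{H_k}]$ therefore converge to $F_j/\tau$ uniformly on $\Theta$. This proves continuity.

Since $\theta_{k+1}-\theta_k\to0$, Adam's step divided by $\eta_k\sqrt\tau$ equals
$$\Phi_{k,L}(\theta_{k-L+1})+O\big(\beta_2^{L/4}+\mathbb 1_{H_k^c}\big)+o(1).$$
The conditional mean of the first term, given the history up to step $k-L$, is $F_j(\theta_k)/\tau+O(\beta_2^{L/4}+e_L)+o(1)$.

After centering, that term and $\mathbb 1_{H_k^c}$ are bounded martingale differences along each residue class modulo $L$. A window that starts at $k$ and has $\sum\eta_s\le1$ also has $\sum\eta_s^2\le\eta_0/\sqrt k$. The maximal Azuma inequality and the Borel–Cantelli lemma show that both centered sequences are almost surely negligible. Now let $L\to\infty$. ∎

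### 5.2 Proof of Lemma 4.2

Split the indices $s\ge0$ into consecutive blocks of length $\lceil\tau\rceil$, numbered from 1. Since $\beta_2\ge\frac12$, we have $\beta_2^s\ge8^{-n}$ in block $n$. Discard the block that contains $r$. Bernoulli's inequality, applied within each remaining block, gives
$$\mathbb Ee^{-tS_r}\le\prod_{n\ge2}\big(1+\nu\tau\min\{8^{-n}t,1\}\big)^{-1/2}.$$

Let $n_0$ be the least integer $n\ge2$ with $8^n\ge t$. Each factor with $n<n_0$ is at most $8^{-2}$. The next four factors have product at most $(1+8^{-n_0-3}\nu\tau t)^{-2}$. Hence $\mathbb Ee^{-tS_r}\le(1+8^{-5}\nu\tau t)^{-2}$. Substituting this into
$$\mathbb ES_r^{-3/2}=\frac1{\Gamma(3/2)}\int_0^\infty t^{1/2}\,\mathbb Ee^{-tS_r}\,dt$$
proves the lemma. ∎

### 5.3 Proof of Lemma 4.3

**Negative moments.** The variable $G$ is a sum of $B$ independent copies of a variable $Z\in[-1,1]$. Let $\Delta$ be the difference of two independent copies of $Z$. Let $\tilde{\mathbb E}$ denote expectation under the law of $\Delta$ reweighted in proportion to $\Delta^2$. From $|\mathbb Ee^{iuZ}|^2=\mathbb E\cos u\Delta$ and Jensen's inequality,
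$$|\mathbb Ee^{iuG}|\le\exp\Big(-\frac B2\mathbb E(1-\cos u\Delta)\Big)\le\tilde{\mathbb E}\exp\Big(-\frac{\Sigma^2}\tau\cdot\frac{1-\cos u\Delta}{\Delta^2}\Big).$$

Let $t\le\frac18$, and take $u=\sqrt{2t}\,\mathcal N$ with $\mathcal N$ standard normal. Averaging $e^{iuG}$ over $\mathcal N$ gives $e^{-tG^2}$. For fixed $\Delta\neq0$ we have $(1-\cos u\Delta)/\Delta^2\ge ct\,R^2$, where $R$ is the distance from $\mathcal N$ to a lattice of spacing at least 6. Since $\Pr(R\le z)\le Cz$,
$$\mathbb Ee^{-tG^2}\le\int_0^1e^{-c\Sigma^2tz^2/\tau}\,dz\le(1+c\Sigma^2t/\tau)^{-1/2}.$$
The left side decreases in $t$, so Lemma 4.2 applies with $\nu\tau=c\Sigma^2$. Thus $\mathbb ES_r^{-3/2}\le C\Sigma^{-3}$. It follows that $W\le C/\Sigma$ and, by (4.2), $|\psi'''|\le C\Sigma^{-3}$.

**The centered part.** Let $\xi=G-M/\tau$. Reverse the signs of its $B$ centered summands one at a time. Each reversal preserves the first two moments, so by Taylor's formula it changes $\mathbb E\psi$ by at most $\|\psi'''\|_\infty\operatorname{Var}Z$. Since $\psi$ is odd, we obtain $|\tau\mathbb E\psi(\xi)|\le C/\Sigma$. This proves the expansion, with
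$$\vartheta=\int_0^1\mathbb E\psi'(\xi+zM/\tau)\,dz\le W .$$

**Lower bound on $\vartheta$.** Put $s=\Sigma+|M|/\sqrt\tau$, so that $\mathbb ES\le s^2$. By Markov's inequality, each of the following holds with probability at least $0.9$:
$$\sqrt{S_r}\le4s,\qquad\sqrt{S_r}\ge c\Sigma,\qquad\sqrt{S_r}\ge|M|/\sqrt{2\tau}-4\Sigma .$$
The second uses the negative moment. The third uses the triangle inequality in the weighted $\ell^2$ norm.

So $cs\le\sqrt{S_r}\le4s$ with probability at least $0.7$. The integrand that defines $\psi$ has derivative at least $S_r/(\sqrt{g^2+S_r}+\bar\epsilon)^3$. Hence $\psi'(g)\ge c/s$ for $|g|\le2s$. Finally, $|\xi+zM/\tau|\le2s$ with probability at least $\frac34$. ∎

### 5.4 Proof of Lemma 4.4

Reversing the sign of $\phi$ reverses that of $F_j$, so assume $\mathbb E[\phi\mid y=j]\ge\rho$. Require $\delta_1\le\rho\lambda_0/8$. Since $G=X$ unless $Y\ge1$,
$$F_j\ge\tau\mathbb E\psi(X)-2A\lambda_0 . \tag{5.1}$$
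It therefore suffices to prove $\tau\mathbb E\psi(X)\ge\rho^2/64$.

We have $\tau\mathbb E|G|\le\lambda+\mu\le3\lambda_0$ and $\sum_r\beta_2^{r/2}\le2\tau$. So $\mathbb E\sqrt S\le6\lambda_0$, and (4.1) gives
$$\psi(g)\ge\tfrac18\min\{g/\lambda_0,1\}\quad(g\ge0),\qquad W\ge\frac1{7\lambda_0}. \tag{5.2}$$

**Case (R1).** Put $t_\ell=\min\{p_j(x_\ell)/\lambda_0,1\}$. Then $N\mathbb Et_\ell\ge(\rho\lambda-D_j)/\lambda_0\ge\rho/4$. Also
$$\min\{X/\lambda_0,1\}\ge\rho\Big(1-\prod_\ell(1-t_\ell)\Big).$$
Therefore $\tau\mathbb E\psi(X)\ge\frac{\rho\tau}8(1-e^{-\rho/(4\tau)})\ge\rho^2/64$.

**Case (R2).** Let $X^*=\sum_\ell\phi(x_\ell)\pi_j(x_\ell)$. Then
$$\tau\mathbb E|X-X^*|\le\delta_1,\qquad\rho\lambda_0/2\le\tau\mathbb EX^*\le1,\qquad\tau\operatorname{Var}X^*\le\omega_0 .$$
In particular $\tau\mathbb EX\ge3\rho\lambda_0/8$. Also $\tau\mathbb E|X|\le1$. We choose a small constant $u$ first, and then $\omega_0\le u^2$ and $\delta_1\le u$.

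*Sub-case 1: $\tau\ge u^{-2}$.* Here $\tau\mathbb E(X^*)^2\le2u^2$. The pointwise inequality
$$|X|\mathbb 1\{|X|>u\}\le2|X-X^*|+4(X^*)^2/u$$
gives $\tau\mathbb E[|X|\mathbb 1\{|X|>u\}]\le10u$.

Let $T(t)=\tau\Pr(|X|\ge t)$. Let $t_0$ be the largest $t\in(0,u]$ with $T(t)\ge t^{-3/4}$, or zero if there is none. For small $u$,
$$\tau\mathbb E\big[|X|\mathbb 1\{|X|>2t_0\}\big]\le2\int_{t_0}^\infty T(t)\,dt\le28u^{1/4}\le\rho\lambda_0/8 .$$
This is less than $\tau\mathbb EX$, so $t_0>0$.

Put $\nu=\Pr(|G|\ge t_0)$. Then $\nu\tau\ge t_0^{-3/4}-\lambda_0\ge\frac12t_0^{-3/4}$, and
$$\mathbb Ee^{-tG^2/t_0^2}\le1-\tfrac\nu2\min\{t,1\}\le(1+\nu\min\{t,1\})^{-1/2}.$$
Lemma 4.2, applied to $G/t_0$, and (4.2) give $W<\infty$ and $|\psi'''|\le Ct_0^{-15/8}$. Hence $|\psi(g)-Wg|\le Ct_0^{1/8}|g|$ for $|g|\le2t_0$. For all other $g$ we have $|\psi(g)-Wg|\le W|g|$. By (5.2), for small $u$,
$$\tau\mathbb E\psi(X)\ge W\rho\lambda_0/4-Cu^{1/8}\ge\rho/28-Cu^{1/8}\ge\rho/64 .$$

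*Sub-case 2: $\tau<u^{-2}$.* Let $e=\Pr(X<\rho\lambda_0/(4\tau))$. The Chebyshev and Markov inequalities give $e\le C(\omega_0u^{-2}+\delta_1)$. By (5.2),
$$\tau\mathbb E\psi(X)\ge(1-e)\rho/32-Au^{-2}e .$$
This is at least $\rho/64$ once $\omega_0$ and $\delta_1$ are small enough. ∎

### 5.5 Proof of Lemma 4.5

**Proof of (4.5).** The variable $\min\{X,\frac12\}-Y$ is at most $G$, and it lies in $[0,\frac12]\cup(-\infty,-\frac12]$. On this set $\psi(g)\ge2\psi(\frac12)g$, because $\psi(g)/g$ is nonincreasing in $|g|$.

**Proof of (4.6).** The event $G<0$ requires $Y\ge1$, so $F^-\le A\lambda$. Next, $F^-\ge\tau P\psi(\frac12)$. Since $G^2\le X^2+Y^2$, we have $\mathbb ES\le\zeta^2+2\lambda$, and (4.1) gives the lower bound. Finally, $G\le-\frac12$ whenever $Y\ge1$ and $X\le\frac12$, and $\Pr(X>\frac12)\le4\zeta^2/\tau$.

**Lower bound in (4.7).** Let $E_n$ be the event that batches $0,\dots,n-1$ do not contain the token. Since $\Pr(Y=0)\ge\frac12$,
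$$\Pr(E_n)=\beta_2^{\gamma n/2},\qquad\mathbb E[S\mid E_n]\le2\zeta^2+2\lambda\beta_2^n .$$
For $u\in(0,1]$, choose $n$ with $\beta_2^{(n+1)/2}<u\le\beta_2^{n/2}$. Markov's inequality gives
$$\Pr\big(\sqrt S\le C(u+\zeta)\big)\ge u^\gamma/2 .$$
Comparing quantiles, we obtain $\psi(g)\ge cg\,J_\gamma(\zeta+\bar\epsilon)$ for $0\le g\le\zeta$.

By Cauchy–Schwarz, $\tau\mathbb E[X\mathbb 1\{Y\ge1\}]\le\zeta\sqrt\lambda$. Also $\tau\mathbb E[X\mathbb 1\{X>\zeta\}]\le\zeta$. So $\tau\mathbb E[X\mathbb 1\{Y=0,\ X\le\zeta\}]\ge\mu-C\zeta$, and the bound follows.

**Upper bound in (4.7).** The first index $s\ne r$ with $G_s\le-\frac12$ is stochastically at most $1+L$, where $\Pr(L\ge n)=\beta_2^{\gamma'n/2}$. Hence $\sqrt{S_r}$ stochastically dominates $cU^{1/\gamma'}$, and $W\le CJ_{\gamma'}(\bar\epsilon)$. Since $G^+\le X$, we have $F^+\le\mu W$.

If $X$ is a constant at most $\frac12$, then $P=\Pr(Y\ge1)\ge\lambda/(2\tau)$ and $\gamma'=\gamma$. Moreover $|G|\ge X$ always, so $S_r\ge\zeta^2/2$. This gives $W\le CJ_\gamma(\zeta+\bar\epsilon)$. ∎

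## 6 Proof of Theorem 3.1

For $a,p\ge0$ we have
$$a\log\frac ap-a+p\ge(\sqrt p-\sqrt a)^2,\qquad|p-a|\le2\sqrt a\,|\sqrt p-\sqrt a|+(\sqrt p-\sqrt a)^2 .$$
By Cauchy–Schwarz, every token therefore satisfies
$$D_j\le2\sqrt{\lambda_jN\mathcal E_j}+N\mathcal E_j . \tag{6.1}$$

Match the frequent and rare tokens into $K$ disjoint pairs. Fix a pair $(i,j)$ and put $u=N(\mathcal E_i+\mathcal E_j)$. For the frequent token, $|M|\le D_i$, and $\Sigma^2\ge\rho\lambda_i$ by (4.3). Lemma 4.3 and (6.1) give
$$|F_i|\le C\big(\Lambda_0^{-1/2}+\sqrt u+u\big). \tag{6.2}$$

Choose $\Lambda_0$ large and $c_0$ small, so that $u\le c_0$ implies $|F_i|\le\rho^2/256$ and $D_j\le\delta_1$. Lemma 4.4 then gives
$$u\le c_0\quad\Longrightarrow\quad|F_j-F_i|\ge\rho^2/256 . \tag{6.3}$$

By (4.3), Lemma 4.1 applies to both tokens. On a stable run $b_{T,i}-b_{T,j}=o(\sum_{k\le T}\eta_k)$. So the $\eta$-weighted averages of $F_j(\theta_k)-F_i(\theta_k)$ tend to zero.

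**Convergent runs.** By continuity, $F_i=F_j$ at the limit. The conditions that define frequent and rare tokens are closed in $\phi$, so (6.3) applies there and forces $u>c_0$. The loss is continuous as a function with values in $[0,\infty]$. Summing over the pairs proves the claim.

**Stable runs under (R1).** Now the difference in (6.3) is positive. Also $X\ge0$, so (5.1) gives $F_j\ge-2A\lambda_0$ for every model. Together with (6.2), this yields
$$F_j-F_i\ge\rho^2/256-Cu$$
for all values of $u$. The weighted averages of $u$ therefore have lower limit at least $c$. Sum over the pairs. ∎

## 7 Proof of Theorem 3.2

By Lemma 4.1 and stability, all the drifts $F_j$ at the limit equal one number $d$. This is the only property of the limit that we use. Now $M=\mu-\lambda$, and
$$\rho\lambda\le\Sigma^2\le\lambda+\mu,\qquad\sum_j(\mu_j-\lambda_j)=0 .$$
We choose $\Lambda$ first and $\delta_0$ afterwards. Note that $N\ge\tau\ge\delta_0^{-2}$.

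**Step I: an upper bound on $d$.** Fix a constant $\Lambda_1$ such that Lemma 4.3 applies whenever $\lambda\ge\Lambda_1$. Let $K_1$ be the number of such tokens. It is positive because $N$ is large. By Zipf's law,
$$\sum_{j>K_1}\lambda_j\le\Lambda_1\sum_{j>K_1}\big((K_1+1)/j\big)^\alpha\le CK_1 .$$
Hence $\sum_{j\le K_1}(\mu_j-\lambda_j)\le CK_1$, and one of these tokens has $M\le C$. Lemma 4.3 gives $d\le C$, with $C$ independent of $\Lambda$.

**Step II: a lower bound on $d$.** Some token has $\mu\ge\lambda$. If $\lambda>\Lambda\geq\Lambda_1$, Lemma 4.3 gives $d\ge-C/\sqrt\Lambda$.

Otherwise let $X'=(\lambda/\mu)X$. Then $\min\{X,\frac12\}\ge X'-X'^2/2$, and $\tau\mathbb EX'^2\le\omega\lambda+\lambda^2/\tau$. So (4.5) gives $d\ge-A\Lambda^2\delta^2$.

For large $\Lambda$ and small $\delta_0$, both cases give $d\ge-1/80$.

**Step III: tokens with $\lambda>\Lambda$.** Lemma 4.3 and $|d|\le C$ give $|M|\le C(\Sigma+|M|/\sqrt\tau)$. Since $\tau$ is large and $\Sigma^2\le2\lambda+|M|$, we get $|M|\le C\sqrt\lambda$. The constant does not depend on $\Lambda$, so we may also require $|M|\le\lambda/2$. This proves (a) for these tokens. None of them has $\gamma\le1$.

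**Step IV: upper bounds when $\lambda\le\Lambda$.** From here on, constants may depend on $\Lambda$. Assume $\mu>0$, since otherwise there is nothing to prove. By (4.6), $F^+=d+F^-\le C$.

If $\mu\ge1$, then $\zeta+\bar\epsilon\le\delta\mu$, and (4.7) gives $\mu/(1+\delta\mu)\le C$. For small $\delta$ this implies $\mu\le C$. So in all cases $\mu\le C$ and $\zeta+\bar\epsilon\le C\delta$.

Applying (4.7) again, and using $\zeta\le1/J_\gamma(\zeta+\bar\epsilon)$, we obtain
$$\mu\le\frac C{J_\gamma(\zeta+\bar\epsilon)}\le\frac C{J_\gamma(\delta)}. \tag{7.1}$$
If $\gamma\ge\sigma$, then $\lambda\ge\sigma/4$. With (4.4), this proves (b) and the upper bounds in (a).

**Step V: the lower bound when $\lambda\le\Lambda$ and $\gamma\ge1+\sigma$.** Since $\zeta\le C\delta$, for small $\delta$ the second part of (4.6) gives $\gamma'\ge1+\sigma/2$ and $\tau P\ge\lambda/2$. Also $\lambda\ge\frac13$. Hence
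$$F^-\ge\frac{\lambda/2}{4+3\sqrt\lambda}\ge\frac1{40},\qquad F^+=d+F^-\ge\frac1{80}.$$
In particular $\mu>0$. By (4.7) and (4.4), $F^+\le C\mu$. Thus $\mu\ge c$, which completes (a). ∎

## 8 Proof of Theorem 3.3

Here $\omega=0$ and $X=\mu/\tau$ is constant, so $\zeta=\mu/\sqrt\tau$. Condition (3.1) holds with $\rho=1/(1+2^\alpha)$. Each drift $F_j$ is a continuous function of $p_j\in[0,1]$ alone. Lemma 4.1 applies to almost every run, because $p_{k+1}-p_k=O(\eta_k)$.

On the closed simplex, define
$$\Psi(p)=\sum_j\int_0^{p_j}F_j(z)\,dz,\qquad\bar F=\sum_jp_jF_j,\qquad\mathcal V(p)=\sum_jp_j(F_j-\bar F)^2 .$$
Call $p$ an *equilibrium* if $\mathcal V(p)=0$. Then $F_j=d:=\bar F$ on the support of $p$.

**Step I: the common drift at an equilibrium.** Call a token *dense* if $\lambda>\tau/4$. Lemma 4.3 applies to dense tokens. For any other token, (4.5) shows that $\mu\ge\lambda$ implies $F_j\ge0$, strictly if $\mu>\lambda$. Some token has $\mu\ge\lambda$, so
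$$d\ge-C/\sqrt\tau . \tag{8.1}$$

We claim that $d>0$ when $\lambda_V\le\frac18$. Suppose that $d\le0$.

- Tokens that are not dense have $\mu\le\lambda$.
- There are at most $(4B)^{1/\alpha}$ dense tokens. If one has $M>0$, Lemma 4.3 gives $\vartheta M\le C/\Sigma$, and hence $M\le C$.
- At least $cN^{1/\alpha}$ tokens have $\lambda\in[\frac18,\frac14]$. Each has $\mu=0$ or $F^+\le F^-\le A$. The derivation of (7.1) then gives $\mu\le\frac1{16}$ for small $\delta$.

Thus $0=\sum_j(\mu_j-\lambda_j)\le CB^{1/\alpha}-cN^{1/\alpha}$. This is false for large $\tau$, and the claim follows.

Next, every equilibrium satisfies
$$F_j(0)<d\qquad\text{for all }j. \tag{8.2}$$
If $\lambda_V\le\frac18$, this holds because $F_j(0)<0<d$. Otherwise $F_j(0)\le-c$, by (4.6) when $\lambda\le\Lambda$ and by Lemma 4.3 when $\lambda>\Lambda$. Then (8.2) follows from (8.1).

**Step II: convergence to the set of equilibria.** The Jacobian of the softmax is $\operatorname{diag}(p)-pp^\top$. A first-order expansion and Lemma 4.1 give
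$$\Psi(p_{k+1})-\Psi(p_k)=-\eta_k\big(\mathcal V(p_k)/\sqrt\tau+n_k'\big), \tag{8.3}$$
$$\log p_{k+1,j}-\log p_{k,j}=\eta_k\big((\bar F-F_j)(p_k)/\sqrt\tau+n_k''\big). \tag{8.4}$$
Up to terms that tend to zero, each error is a sum of negligible sequences multiplied by continuous functions of $p_k$. Such a product is negligible: divide a window into short windows on which the multiplier is nearly constant.

Cut the simplex into finitely many relatively open cells by the hyperplanes $Bp_j\in\mathbb Z$. The function $F_j$ is smooth where $Bp_j\notin\mathbb Z$, because $|G|$ is locally bounded below there. So $\Psi$ is smooth on each cell. Each equilibrium is a critical point of $\Psi$ restricted to its cell. By Sard's theorem, the values of $\Psi$ at equilibria form a compact set of measure zero.

Let $I$ be a closed interval of positive length that avoids these values. Then $\mathcal V$ is bounded below by a positive number on $\Psi^{-1}(I)$. By (8.3), a late stay in $I$ of total stepsize $T$ changes $\Psi$ by at most $-aT+o(1)(1+T)$, for some $a>0$. So $\Psi(p_k)$ crosses $I$ upward only finitely often.

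Every open interval contains such an $I$, so $\Psi(p_k)$ converges. By (8.3), the sums of $\eta_k\mathcal V(p_k)$ over windows of unit length tend to zero. Uniform continuity then gives $\mathcal V(p_k)\to0$.

**Step III: the boundary repels.** By (8.2) and compactness, there is $a>0$ such that $\bar F-F_j\ge a$ whenever $\mathcal V\le a$ and $p_j\le a$. By (8.4), a late stay in $\{p_j\le a\}$ of total stepsize $T$ increases $\log p_j$ by at least $aT/(2\sqrt\tau)-o(1)$. Therefore $\liminf_kp_{k,j}>0$.

So the differences of logits are bounded, and all drifts are equal at every limit point. Section 7 now gives (a) and (b).

**Step IV: proof of (c).** Here $\lambda\asymp1$, and $\mu\le C$ by Section 7. Lemma 4.5 gives $F^-\asymp1$. From (8.1) and $d\le C$ we get $F^+\asymp1$. Lemma 4.5 and (4.4) then yield
$$\mu\asymp(\mu/\sqrt\tau+\bar\epsilon)^{1-\gamma}.$$
Solving for $\mu$ gives (c).

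**Step V: proof of (d).** We have
$$N\mathcal E_j=\lambda\log(\lambda/\mu)-\lambda+\mu\le(\mu-\lambda)^2/\mu .$$
If $\gamma_V\ge1+\sigma$, part (a) bounds this by $C$ for every token.

If $\gamma_V\le1-\sigma$, Zipf's law gives at least $cV$ tokens with $\gamma\le1-\sigma/2$. For these tokens and $\epsilon=0$, (7.1) and (4.4) give $\mu^\gamma\le C\tau^{-(1-\gamma)/2}$. Since $\gamma/4\le\lambda\le1$, we obtain $N\mathcal E_j\ge c\log\tau-C$. This proves (d) for large $\tau$.

**Step VI: proof of (e).** By Step I, $d>0$ on the compact set of limit points. So each $F_j(p_k)$ is eventually bounded below by a positive number. Lemma 4.1 gives $b_{k,j}\to-\infty$.

For the lower bound, consider the tokens with $\lambda\in[\frac18,\frac14]$. There are at least $cN^{1/\alpha}$ of them. Each has $\gamma\le\frac23$, so $\mu\le C\delta^{1/3}$ by (7.1). Each therefore contributes at least $c\log(1/\delta)$ to $N\mathcal E$.

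For the upper bound, let $\bar\epsilon>0$ and write $N\mathcal E=\sum_j\lambda_j\log(\lambda_j/\mu_j)$. Only tokens with $\mu<\lambda$ contribute positively.

- If $\lambda>\Lambda$, then $d>0$ and Lemma 4.3 give $\lambda-\mu\le C$. Since $\mu\ge\lambda/2$, the term is at most $C$. There are at most $CN^{1/\alpha}$ such tokens.
- If $\lambda\le\Lambda$, then $\mu/\bar\epsilon\ge F^+\ge F^-\ge c\lambda$. The term is at most $\lambda\log(C/\bar\epsilon)$. These values of $\lambda$ sum to at most $CN^{1/\alpha}$.

Adding the two contributions completes the proof. ∎

## 9 Limitations and Future Directions

- **Scope of the boundary.** Theorem 3.2 concerns the collapse of predicted probabilities under cross-entropy. It does not determine the worst-case boundary for the whole function class of Zhang et al. (2026).
- **General networks.** We do not prove that Adam is stable on an arbitrary network. Theorem 3.1 shows that stability and a loss below the floor cannot hold together.
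- **Asymptotic statements.** The results describe the limit of diminishing stepsizes. Theorems 3.2 and 3.3 need $\beta_2$ close to 1, and we have not optimized the constants or run experiments.
- **Other training setups.** Tied embeddings, weight decay on $b$, dependent tokens within a batch, and large $\bar\epsilon$ are not covered. Random shuffling limits the gaps between occurrences and may change the threshold.

## 10 Conclusions

On long-tailed classification problems, a fixed $\beta_2$ limits the loss that a stable run of Adam can reach. For Zipf labels the excess loss is at least of order $((1-\beta_2)/B)^{1-1/\alpha}$, regardless of the architecture below the output layer, and this order is attained. A token of frequency $\pi$ has its critical boundary at $\beta_2=(1-\pi)^{2B}$. Both results indicate that Adam's second-moment memory should be measured in examples, and that it should be long enough to cover the tokens the model needs to learn.
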